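# NOWHERE DIFFERENTIABLE OPTIMAL CONTROLS OF A SWEEPING PROCESS AND THE LIMITS OF ITS DISCRETIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sweeping process with a fixed closed convex set, a constant drift and an unconstrained additive control with the cost $\frac12|u|^2$. For one autonomous linear–quadratic choice of the data in $\mathbb R^4$, every function from a fixed ball of the Hölder space $C^{1/2}$ is a component of the unique optimal control for a suitable set. This set may be taken compact with $C^1$ boundary. In particular, an optimal control can be nowhere differentiable and of unbounded variation on every interval. The exponent is exact: if the state costs are locally Lipschitz and bounded below, all optimal controls in this class have an $L^2$ modulus of continuity $O(h^{1/2})$, uniformly in the set.

The construction limits what can be added to the convergence theorem of Adam and Outrata. In one example, every piecewise polynomial control of fixed degree on an arbitrary mesh with $k$ intervals has an $L^1$ error at least $ck^{-1/2}$, and the variation of the discrete adjoints tends to infinity. In a variant with a nonsmooth convex tracking term, the excess cost of every such control is at least $ck^{-3/2}$. For polyhedral sets, step controls on suitable meshes achieve $O(k^{-1})$ and $O(k^{-2})$, respectively.

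2020 *Mathematics Subject Classification.* Primary: 49N60, 49M25; Secondary: 34A60, 49J53.

*Key words and phrases.* Optimal control, sweeping process, regularity, bounded variation, discretization, lower bound.

## 1. Introduction.

This paper concerns the regularity of optimal controls for the system

$$-\dot z(t)+\dot y(t)\in \mathrm N_Z(z(t)),\qquad \dot y(t)=f+u(t),\qquad t\in[0,1]\ \text{a.e.},\tag{1}$$

where $Z\subset\mathbb R^m$ is a closed convex set, $\mathrm N_Z$ is its normal cone mapping and $f$ is a constant vector. It is a basic instance of the coupling of a sweeping process with a differential equation studied in [5].

Adam and Outrata [1] discretized a more general problem on nonequidistant meshes. They proved, for arbitrary closed convex sets, that discrete optimal controls converge weakly to an optimal control along a subsequence. Their theorem also asserts Lipschitz continuity of the optimal states, but it contains no rate. They further derived a discrete adjoint system for arbitrary convex sets and turned it into an algorithm for polyhedral ones. This raises three questions. Are the optimal solutions more regular? Can the freedom in the mesh be used to obtain first order convergence? Do the discrete adjoints have a limit of bounded variation?

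The available theory suggests positive answers. For sets with a smooth boundary of bounded curvature, the maximum principles in [3], [5], [8] and [17] provide an adjoint of bounded variation. For the cost $\frac12|u|^2$ without control constraints, the maximum condition identifies the control with the adjoint, up to the sign. In the method of discrete approximations for polyhedral sets, bounded variation of the reference control appears as a hypothesis, see [6] or [7, Theorem 3.2]. We know of no earlier example showing that this property can fail for (1) with a strongly convex control cost and smooth cost data.

The closest work to ours in technique is [2]. Up to terms of lower order, our objective is the action functional considered there, for the convex function equal to $-\langle f,\cdot\rangle$ on $Z$ and to $+\infty$ elsewhere. Its authors obtain Lipschitz continuity of minimizers when the slope is locally bounded, and point out that little is known in general. From [2] we borrow the idea of producing competitors by means of the resolvent. Besov estimates of the type used in Section 4 are known for the states of evolution inequalities with a given forcing [14]. Irregular solutions have also been constructed in other settings: in [16] they come from the shape of the control set, and in [10] from a merely continuous Lagrangian. Here the control is unconstrained and the Lagrangian is $\frac12(|u|^2+|z|^2)$.

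We show that for general convex sets all three answers are negative. We fix autonomous linear–quadratic data in $\mathbb R^4$. For every function $\varphi$ from a fixed ball of $C^{1/2}$ we construct a set $Z$ such that $\varphi$ is a component of the unique optimal control (Theorem 3.3). The set can be made compact with $C^1$ boundary (Theorem 3.4), so corners are not responsible. For system (1) with the control cost $\frac12|u|^2$ and locally Lipschitz state costs bounded below, we prove a converse estimate (Theorem 4.1). It shows that the modulus $\sqrt h$ cannot be replaced by a concave modulus of larger order. Taking for $\varphi$ a Weierstrass function, we obtain lower bounds valid on all meshes and for every fixed polynomial degree (Theorem 5.1).

The mechanism is as follows. The drift presses the state against a boundary of constant slope, and along a smooth curve on this boundary the normal rotates in a prescribed rough way. A competitor could save effort by moving along a ridge, where several normals are averaged. But its velocity must then be orthogonal to all these normals. Under a Hölder condition of order $1/2$ with a small enough constant, the resulting detour costs more than it saves.

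Section 2 states the problem and its discretization. Section 3 contains the construction and Section 4 the converse. In Section 5 we derive the lower bounds and compare them with the polyhedral case. The required properties of the Weierstrass function are proved in the Appendix.

Functions are defined on $[0,1]$, $\|\cdot\|_p$ is the norm of $L^p$ and $|\cdot|$ is the Euclidean norm. By $P_Z$ we denote the projection onto $Z$, by $B(z,\varepsilon)$ a closed ball and by $e_i$ the coordinate vectors. The constant $C$ may change from line to line.

## 2. Problem statement and its discretization.

We work with the problem

$$\begin{aligned}\text{minimize }\ &J(u):=\int_0^1\Big[L_1(t,z(t))+\tfrac12|u(t)|^2\Big]dt+L_3(z(1))\\ \text{subject to }\ &(1),\quad y(0)=0,\quad z(0)=b,\quad u\in L^2.\end{aligned}\tag{2}$$

Throughout the paper we suppose that

- $(H1)$: $Z\subset\mathbb R^m$ is closed and convex, and $b\in Z$;
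- $(A1)$: $L_1$ is continuous, bounded below, and Lipschitz in $z$ on bounded sets, uniformly in $t$;
- $(A2)$: $L_3$ is bounded below and Lipschitz on bounded sets.

Every $u\in L^2$ determines a unique trajectory $z\in W^{1,2}$, see [4] or [13]. We call $\xi:=f+u-\dot z\in \mathrm N_Z(z)$ its reaction. The state part of the objective,

$$\Phi(z):=\int_0^1L_1(t,z(t))\,dt+L_3(z(1)),$$

is Lipschitz on bounded sets with respect to $\|\cdot\|_\infty$.

For a mesh $0=t_0<\dots<t_k=1$ with steps $h_j=t_{j+1}-t_j$, the scheme of [1] reads

$$\begin{aligned}\text{minimize }\ &\sum_{j=0}^{k-1}h_j\Big[L_1(t_j,z_j)+\tfrac12|u_j|^2\Big]+L_3(z_k)\\ \text{subject to }\ &z_{j+1}=P_Z\big(z_j+h_j(f+u_j)\big),\quad z_0=b.\end{aligned}\tag{3}$$

We identify $(u_j)$ with a step function.

**Remark 1.** Problem (2) is the problem of [1] with $R=B=I$, $\Omega=\mathbb R^m$ and a fixed set. It satisfies the assumptions of [1, Lemma 4.2 and Theorem 2.6]. Hence (3) has a solution. Moreover, if $\max_jh_j\to0$, then every sequence of optimal controls of (3) has a subsequence converging weakly in $L^2$ to an optimal control of (2).

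The following standard facts allow us to treat the trajectory and its reaction as the unknowns.

**Lemma 2.1.** *Let $z\in W^{1,2}$ take values in $Z$, let $\xi\in L^2$ satisfy $\xi(t)\in \mathrm N_Z(z(t))$ a.e., and put $u=\dot z+\xi-f$. Then for almost all $t$ the vector $\dot z(t)$ is orthogonal to the whole cone $\mathrm N_Z(z(t))$. Consequently, $|\dot z|^2+|\xi|^2=|f+u|^2$ a.e. and*

$$\tfrac12\|u\|_2^2=\tfrac12\|\dot z\|_2^2+\tfrac12\|\xi-f\|_2^2-\langle f,z(1)-z(0)\rangle.\tag{4}$$

*If another such pair $(\tilde z,\tilde\xi)$ gives the same $u$, then $\|z-\tilde z\|_\infty\le|z(0)-\tilde z(0)|$.*

*Proof.* Let $t\in(0,1)$ be a point of differentiability of $z$ and let $\eta\in \mathrm N_Z(z(t))$. The function $s\mapsto\langle\eta,z(s)\rangle$ has a maximum at $t$, so $\langle\eta,\dot z(t)\rangle=0$. Both identities follow by expanding the squares. Finally, $\frac{d}{dt}|z-\tilde z|^2=-2\langle\xi-\tilde\xi,z-\tilde z\rangle\le0$ by monotonicity of $\mathrm N_Z$. □

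## 3. Sets with a prescribed optimal control.

In this section $m=4$ and all the data except $Z$ are fixed:

$$\begin{gathered}f=2e_4,\qquad b=40e_2,\qquad L_1(t,z)=\tfrac12|z|^2,\\ L_3(z)=\tfrac12|z-z_d|^2,\qquad z_d=(40\mathrm e,\,40\mathrm e,\,0,\,-2),\end{gathered}\tag{5}$$

where $\mathrm e=\exp(1)$. The optimal trajectory will always be the arc of a hyperbola

$$\bar z(t):=40(\sinh t,\cosh t,0,0).$$

It satisfies

$$\ddot{\bar z}=\bar z,\qquad \bar z(0)=b,\qquad z_d=\bar z(1)+\dot{\bar z}(1)-f.\tag{6}$$

The functions to be prescribed are those from

$$\mathcal H:=\Big\{\varphi:[0,1]\to[-\tfrac12,\tfrac12]\ \Big|\ |\varphi(s)-\varphi(r)|\le\tfrac12|s-r|^{1/2}\text{ for all }s,r\Big\}.$$

For $\varphi\in\mathcal H$ put

$$\gamma(s):=\sqrt{\cosh 2s},\qquad \alpha(s):=\sqrt{1-\varphi(s)^2},\qquad \rho(s):=\frac{\gamma(s)}{\alpha(s)},$$

$$\mu(s):=\frac{(\sinh s,-\cosh s,0,0)}{\gamma(s)},\qquad \nu(s):=\alpha(s)\mu(s)+\varphi(s)e_3,\qquad n(s):=\nu(s)+e_4.$$

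Then $\mu(s)$ and $\nu(s)$ are unit vectors orthogonal to $e_4$, so that $|n(s)|^2=|n(s)-f|^2=2$. We define the closed convex set

$$Z_\varphi:=\big\{z\in\mathbb R^4\ \big|\ \langle n(s),z-\bar z(s)\rangle\le0\text{ for all }s\in[0,1]\big\}.\tag{7}$$

For $z\in Z_\varphi$ let $S(z)$ be the set of those $s$ for which equality holds in (7). We first record the geometry of this set.

**Lemma 3.1.** *Let $\varphi\in\mathcal H$. For all $r,s,t\in[0,1]$ we have $0<\rho(s)\le\frac52$, $\langle\nu(s),e_2\rangle\le-\sqrt{3/8}$ and*

$$|n(s)-n(r)|\le2|s-r|^{1/2},\qquad |\rho(s)n(s)-\rho(r)n(r)|\le10|s-r|^{1/2},\tag{8}$$

$$\langle\rho(s)n(s),\dot{\bar z}(t)\rangle=40\sinh(s-t),\qquad \langle n(s),\bar z(t)-\bar z(s)\rangle\le-8(t-s)^2.\tag{9}$$

*For $z\in Z_\varphi$, the cone $\mathrm N_{Z_\varphi}(z)$ consists of $0$ and of the finite nonnegative combinations of the vectors $n(s)$ with $s\in S(z)$. In particular, $\bar z(t)\in Z_\varphi$ and $\mathrm N_{Z_\varphi}(\bar z(t))=\mathbb R_+n(t)$.*

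*Proof.* We have $1\le\gamma\le2$, $0\le\dot\gamma\le\gamma$ and $\alpha\ge\sqrt3/2$. This gives the bound on $\rho$. The bound on $\langle\nu,e_2\rangle$ follows from $\cosh^2s\ge\frac12\cosh2s$.

The unit vector $\mu(s)$ forms the angle $\arctan(\tanh s)$ with $-e_2$, and the derivative of this angle is $1/\cosh2s\le1$. Hence $\mu$ is $1$–Lipschitz. On $[-\frac12,\frac12]$, the functions $(1-x^2)^{1/2}$ and $(1-x^2)^{-1/2}$ are $1$–Lipschitz as well. With $\delta=|s-r|\le1$ we obtain

$$|n(s)-n(r)|\le\delta+2|\varphi(s)-\varphi(r)|\le2\delta^{1/2},$$

$$|\rho(s)-\rho(r)|\le\tfrac4{\sqrt3}\delta+2|\varphi(s)-\varphi(r)|\le\tfrac72\delta^{1/2}.$$

Since $\frac52\cdot2+\frac72\sqrt2<10$, both parts of (8) hold.

The first two coordinates of $\rho(s)n(s)$ are $\sinh s$ and $-\cosh s$. This yields the first part of (9) and

$$\langle\rho(s)n(s),\bar z(t)-\bar z(s)\rangle=40\big(1-\cosh(t-s)\big)\le-20(t-s)^2,$$

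which implies the second part.

Finally, $Z_\varphi=\{\psi\le0\}$ for $\psi(z)=\max_s\langle n(s),z-\bar z(s)\rangle$, and $\psi(b-e_4)<0$. The normal cone at a point with $\psi(z)=0$ is therefore $\mathbb R_+\partial\psi(z)$. The index set is compact and $n$, $\bar z$ are continuous, so $\partial\psi(z)=\operatorname{co}\{n(s)\mid s\in S(z)\}$. For both facts see [12, Chapter VI]. By (9), $\bar z(t)\in Z_\varphi$ and $S(\bar z(t))=\{t\}$. □

The next lemma is the core of the construction. Its first inequality compares the gain from averaging normals with the deviation of the velocity which this averaging requires.

**Lemma 3.2.** *Let $\varphi\in\mathcal H$, $t\in[0,1]$, $z\in Z_\varphi$ and $\xi\in \mathrm N_{Z_\varphi}(z)$, and let $v$ be orthogonal to $\mathrm N_{Z_\varphi}(z)$. Put $w=z-\bar z(t)$, $a=v-\dot{\bar z}(t)$ and $\lambda=\langle\xi,e_4\rangle$. Then*

$$|\xi-f|^2-2\ge\tfrac34(\lambda-1)^2-\tfrac14|a|^2,\tag{10}$$

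$$|\xi-n(t)|\le\sqrt2\,|\lambda-1|+\min\big\{|a|^{1/2},\,2|w|^{1/3}\big\}.\tag{11}$$

*Proof.* Both inequalities hold for $\xi=0$. Otherwise Lemma 3.1 gives

$$\xi=\lambda(\hat\nu+e_4),\qquad \hat\nu=\sum_i\theta_i\nu(s_i),$$

where $\lambda>0$, $s_i\in S(z)$ and the $\theta_i$ are the coefficients of a convex combination. Every $s\in S(z)$ satisfies $\langle n(s),v\rangle=0$, and so by (9)

$$\langle\rho(s)n(s),a\rangle=-40\sinh(s-t).\tag{12}$$

Subtract these identities for two indices $s,r\in S(z)$. The derivative of $\sinh$ is at least one, so (8) gives

$$40|s-r|\le10|s-r|^{1/2}|a|,\qquad\text{that is,}\qquad |s-r|\le\tfrac1{16}|a|^2.$$

The vectors $\nu(s_i)$ have unit length. Using (8) again, we get

$$V:=1-|\hat\nu|^2=\frac12\sum_{i,j}\theta_i\theta_j|\nu(s_i)-\nu(s_j)|^2\le\frac18|a|^2.$$

We also have $V\le\frac58$, because $\langle\hat\nu,e_2\rangle\le-\sqrt{3/8}$. Since $\lambda^2\le2(\lambda-1)^2+2$, it follows that

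$$\begin{aligned}|\xi-f|^2-2&=\lambda^2(1-V)+(\lambda-2)^2-2=2(\lambda-1)^2-\lambda^2V\\&\ge2(1-V)(\lambda-1)^2-2V\ge\tfrac34(\lambda-1)^2-\tfrac14|a|^2.\end{aligned}$$

This is (10).

To prove (11), write

$$\xi-n(t)=(\lambda-1)(\hat\nu+e_4)+\sum_i\theta_i\big(n(s_i)-n(t)\big).$$

It suffices to estimate $|n(s)-n(t)|$ for $s\in S(z)$. From (12) we have $40|s-t|\le\frac52\sqrt2\,|a|\le4|a|$, so (8) gives $|n(s)-n(t)|\le|a|^{1/2}$.

Next, $s\in S(z)$ and (9) imply $\langle n(s),w\rangle\ge8(t-s)^2$, whereas $z\in Z_\varphi$ implies $\langle n(t),w\rangle\le0$. Hence

$$8(t-s)^2\le\langle n(s)-n(t),w\rangle\le2|t-s|^{1/2}|w|.$$

Thus $|t-s|^{1/2}\le|w|^{1/3}$, and $|n(s)-n(t)|\le2|w|^{1/3}$. □

We can now solve the control problem.

**Theorem 3.3.** *Consider problem (2) with the data (5) and with $Z=Z_\varphi$, where $\varphi\in\mathcal H$. Its unique optimal control is*

$$\bar u(t)=\dot{\bar z}(t)+n(t)-f.\tag{13}$$

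*The corresponding trajectory is $\bar z$, and the third component of $\bar u$ equals $\varphi$. Moreover, for every control $u$ with trajectory $z$, the number $\Delta:=J(u)-J(\bar u)$ satisfies*

$$\Delta\ge\tfrac38\|\dot z-\dot{\bar z}\|_2^2,\tag{14}$$

$$\|u-\bar u\|_2\le3\Delta^{1/2}+2\min\big\{\Delta^{1/4},\,\|z-\bar z\|_1^{1/3}\big\}.\tag{15}$$

*Proof.* By Lemma 3.1, the control (13) has the trajectory $\bar z$ and the reaction $n$. Its third component is $\varphi$ by definition.

Let $\xi$ be the reaction of $u$, and put $w=z-\bar z$ and $\lambda=\langle\xi,e_4\rangle$. Then $w(0)=0$, and $\ddot{\bar z}=\bar z$ gives

$$|\dot z|^2+|z|^2=|\dot{\bar z}|^2+|\bar z|^2+|\dot w|^2+|w|^2+2\frac d{dt}\langle\dot{\bar z},w\rangle.$$

Applying (4) to both controls and using $|n-f|^2=2$, we obtain

$$\begin{aligned}\Delta={}&\frac12\int_0^1\Big[|\dot w|^2+|w|^2+|\xi-f|^2-2\Big]dt+\frac12|w(1)|^2\\&+\big\langle\dot{\bar z}(1)-f+\bar z(1)-z_d,\ w(1)\big\rangle.\end{aligned}$$

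The last term vanishes by (6). By Lemma 2.1, we may apply Lemma 3.2 at almost every $t$ with $v=\dot z(t)$ and $a=\dot w(t)$. Inequality (10) then yields

$$\Delta\ge\tfrac38\big(\|\dot w\|_2^2+\|\lambda-1\|_2^2\big).\tag{16}$$

This proves (14) and the optimality of $\bar u$.

Since $u-\bar u=\dot w+\xi-n$, inequality (11) and the Hölder inequality imply

$$\|u-\bar u\|_2\le\|\dot w\|_2+\sqrt2\,\|\lambda-1\|_2+\min\big\{\|\dot w\|_2^{1/2},\,2\|w\|_1^{1/3}\big\}.$$

By (16), the sum of the first two terms is at most $\sqrt{8\Delta}$, and $\|\dot w\|_2^{1/2}\le2\Delta^{1/4}$. This gives (15), which in turn implies uniqueness. □

The set $Z_\varphi$ is unbounded, and its boundary may have ridges arbitrarily close to $\bar z$. Neither feature is essential. We round off the ridges with balls whose radii tend to zero rapidly near the trajectory.

**Theorem 3.4.** *For every $\varphi\in\mathcal H$ there is a compact convex set $Z'_\varphi\subset\mathbb R^4$ with nonempty interior and $C^1$ boundary such that (13) is the unique optimal control of problem (2) with the data (5) and $Z=Z'_\varphi$.*

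*Proof.* Let $J$ and $J'$ denote the objectives for $Z_\varphi$ and $Z'_\varphi$. By (4), the number $J(\bar u)$ does not depend on $\varphi$. Put

$$R_0:=|b|+|f|+\sqrt{2J(\bar u)}+1,\qquad K:=Z_\varphi\cap B(0,R_0),\qquad \Gamma:=\bar z([0,1]).$$

By Lemma 2.1, for any convex set the trajectory of a control with cost at most $J(\bar u)$ stays in $B(0,R_0-1)$. In particular, $\Gamma\subset B(0,R_0-1)$. For a number $0<\kappa\le\frac12(2R_0)^{-3}$ to be chosen later, define

$$\varepsilon(x):=\kappa^2\operatorname{dist}(x,\Gamma)^5,\qquad Z'_\varphi:=\operatorname{co}\bigcup_{x\in K}B\big(x-2\varepsilon(x)e_4,\ \varepsilon(x)\big).$$

The union is compact, and hence so is $Z'_\varphi$. Since $\langle n,e_4\rangle=1$ and $|n|<2$, all these balls lie in $Z_\varphi$. Thus $\Gamma\subset Z'_\varphi\subset Z_\varphi$, and $Z'_\varphi$ has nonempty interior. The centers of the balls belong to $Z'_\varphi$, so

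$$\langle\eta,x-z\rangle\le2|\eta|\,\varepsilon(x)\qquad\text{for }z\in Z'_\varphi,\ \eta\in \mathrm N_{Z'_\varphi}(z),\ x\in K.\tag{17}$$

We first examine the boundary. For $z=\bar z(t)$, the right–hand side of (17) is $o(|x-z|)$. By convexity of $K$, this gives $\eta\in \mathrm N_K(z)=\mathrm N_{Z_\varphi}(z)$. Together with $Z'_\varphi\subset Z_\varphi$ we get

$$\mathrm N_{Z'_\varphi}(\bar z(t))=\mathrm N_{Z_\varphi}(\bar z(t))=\mathbb R_+n(t).\tag{18}$$

Write an arbitrary boundary point $z$ as a convex combination, with positive weights, of points $x_i$ from the balls. If some $x_i$ lies in one of the balls of positive radius, then $z$ lies in a ball of positive radius contained in $Z'_\varphi$, so the unit normal at $z$ is unique. Otherwise all $x_i$ belong to $\Gamma$. Every normal at $z$ is also a normal at $x_1$, and uniqueness follows from (18). A convex body with a unique unit normal at each boundary point has $C^1$ boundary [15, Section 2.2].

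We turn to optimality. By (18), $J'(\bar u)=J(\bar u)$. Let $J'(u)\le J(\bar u)$, and let $z$ and $\xi$ be the trajectory and the reaction of $u$ for $Z'_\varphi$. Put $w=z-\bar z$ and $M=\|w\|_\infty\le2R_0$. By Lemma 2.1, the norms $\|\dot z\|_2$, $\|\dot w\|_2$ and $\|\xi\|_2$ are bounded by an absolute constant. The constants $C$ below are absolute too. Define

$$\sigma:=\kappa|w|^3,\qquad \tilde z:=P_{Z_\varphi}(z+\sigma f),\qquad \tilde\xi:=\begin{cases}f+(z-\tilde z)/\sigma&\text{where }\sigma>0,\\ \xi&\text{where }\sigma=0.\end{cases}$$

Since $z$ takes values in $Z_\varphi$, the choice of $\kappa$ gives

$$|\tilde z-z|\le\sigma|f|=2\kappa|w|^3\le\min\{1,\tfrac12|w|\}.\tag{19}$$

Hence $\tilde z\in W^{1,2}$ takes values in $K$, $\tilde z(0)=b$ and $\tilde\xi\in L^2$. Moreover, $\tilde\xi\in \mathrm N_{Z_\varphi}(\tilde z)$ a.e., by the characterization of the projection where $\sigma>0$ and by (18) where $\sigma=0$. So $\tilde u:=\dot{\tilde z}+\tilde\xi-f$ is a control with trajectory $\tilde z$ for the set $Z_\varphi$.

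At points with $\sigma>0$ we have $\langle\tilde\xi,z-\tilde z\rangle\le0$. Further, $\operatorname{dist}(\tilde z,\Gamma)\le2|w|$, and (17) gives $\langle\xi,\tilde z-z\rangle\le64\kappa^2|\xi||w|^5$. Adding these inequalities and dividing by $\sigma$, we obtain

$$|\tilde\xi-f|^2-|\xi-f|^2\le2\langle\tilde\xi-\xi,\tilde\xi-f\rangle\le128\,\kappa|\xi||w|^2.$$

This is trivially true where $\sigma=0$. Nonexpansiveness of the projection gives $|\dot{\tilde z}|\le|\dot z|+6\kappa M^2|\dot w|$, and (19) gives $\|\tilde z-z\|_\infty\le C\kappa M^2$. By (4), we conclude that

$$J(\tilde u)\le J'(u)+C\kappa M^2\le J(\bar u)+C\kappa M^2.$$

On the other hand, (14) and (19) imply

$$J(\tilde u)-J(\bar u)\ge\tfrac38\|\tilde z-\bar z\|_\infty^2\ge\tfrac3{32}M^2.$$

If $\kappa$ is small enough, then $M=0$. In this case $\tilde u=u$ and $J(u)\le J(\bar u)$, so $u=\bar u$ by Theorem 3.3. □

**Remark 2.** Multiplying $Z$, $f$, $b$ and $z_d$ by a positive number multiplies the optimal control by the same number. After such a rescaling, every function from $C^{1/2}$ is therefore a component of a unique optimal control. Note also that the trajectory $\bar z$ is analytic and its reaction never vanishes. The irregularity is thus caused neither by entering or leaving the boundary nor by a loss of strict complementarity.

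## 4. Sharpness of the exponent.

We return to general data in (2). The constant in the next theorem does not depend on the set, which is what allows us to delimit the construction.

**Theorem 4.1.** *Assume $(H1)$, $(A1)$ and $(A2)$. There is a constant $C$, depending only on $f$, $b$, $L_1$ and $L_3$, such that every optimal control $u$ of (2) satisfies*

$$\int_0^{1-h}|u(t+h)-u(t)|^2dt\le Ch\qquad\text{for all }h\in(0,1).\tag{20}$$

*Moreover, the step function $u^k$ formed by the averages of $u$ on the equidistant mesh with $k$ intervals satisfies $\|u-u^k\|_2\le Ck^{-1/2}$.*

*Proof.* Let $z$ and $\xi$ be the trajectory and the reaction of $u$. The control $-f$ has the constant trajectory $b$ for every $Z$. Comparison with this control and Lemma 2.1 bound $\|u\|_2$, $\|\dot z\|_2$ and $\|z\|_\infty$ independently of $Z$.

Fix $\sigma\in(0,1]$. We build a competitor by smoothing $z$ and then projecting it. Let $x$ minimize

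$$E(x):=\|\dot x\|_2^2+2\sigma^{-2}\|x-z\|_2^2$$

over all $x\in W^{1,2}$ with $x(0)=b$. Then $\ddot x=2\sigma^{-2}(x-z)$. Since $E$ is quadratic,

$$E(x)=\|\dot z\|_2^2-D,\qquad D:=\|\dot x-\dot z\|_2^2+2\sigma^{-2}\|x-z\|_2^2.\tag{21}$$

In particular, $D\le\|\dot z\|_2^2$ and

$$\sigma^2\|\ddot x\|_2^2\le2D,\qquad \|x-z\|_\infty^2\le2\|x-z\|_2\|\dot x-\dot z\|_2\le\sigma D.\tag{22}$$

Now put

$$\tilde z:=P_Z(x+\sigma f),\qquad \tilde\xi:=f+\frac{x-\tilde z}{\sigma}\in \mathrm N_Z(\tilde z).$$

Both functions belong to $W^{1,2}$, and $\dot x=\dot{\tilde z}+\sigma\dot{\tilde\xi}$. Monotonicity of $\mathrm N_Z$, applied to difference quotients, gives $\langle\dot{\tilde z},\dot{\tilde\xi}\rangle\ge0$ a.e. Hence

$$|\dot{\tilde z}|^2+\sigma^2|\dot{\tilde\xi}|^2\le|\dot x|^2.\tag{23}$$

Monotonicity also gives $\langle\tilde\xi-\xi,\tilde z-z\rangle\ge0$, where $\tilde z-z=x-z-\sigma(\tilde\xi-f)$. It follows that

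$$\begin{aligned}|\tilde\xi-f|^2-|\xi-f|^2+|\tilde\xi-\xi|^2&=2\langle\tilde\xi-\xi,\tilde\xi-f\rangle\le2\sigma^{-1}|\tilde\xi-\xi||x-z|\\&\le\tfrac12|\tilde\xi-\xi|^2+2\sigma^{-2}|x-z|^2.\end{aligned}$$

Add this to (23), integrate and use (21). The result is

$$\|\dot{\tilde z}\|_2^2+\|\tilde\xi-f\|_2^2\le\|\dot z\|_2^2+\|\xi-f\|_2^2-D',\tag{24}$$

where

$$D':=D+\sigma^2\|\dot{\tilde\xi}\|_2^2+\tfrac12\|\tilde\xi-\xi\|_2^2.$$

Let $\tilde u:=\dot{\tilde z}+\tilde\xi-f$, and let $\hat z$ be its trajectory starting at $b$. Lemma 2.1 and (22) give

$$\|\hat z-\tilde z\|_\infty\le|b-\tilde z(0)|\le\sigma|f|,\qquad \|\tilde z-z\|_\infty\le\sqrt{\sigma D}+\sigma|f|.$$

All these curves stay in a ball independent of $Z$ and $\sigma$, so $\Phi$ is Lipschitz on them with a uniform constant. Optimality of $u$, together with (4) and (24), yields

$$0\le J(\tilde u)-J(u)\le-\tfrac12D'+C\big(\sigma+\sqrt{\sigma D'}\big).$$

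Therefore $D'\le C\sigma$. By (22), the function $u_\sigma:=\dot x+\tilde\xi-f\in W^{1,2}$ satisfies

$$\|u-u_\sigma\|_2+\sigma\|\dot u_\sigma\|_2\le C\sqrt\sigma.$$

For $\sigma=h$, the square root of the left–hand side of (20) is at most $2\|u-u_\sigma\|_2+\sigma\|\dot u_\sigma\|_2$. For $\sigma=1/k$, the Poincaré inequality gives $\|u-u^k\|_2\le\|u-u_\sigma\|_2+\sigma\|\dot u_\sigma\|_2$. Both assertions follow. □

**Corollary 1.** *Let $\omega:[0,1]\to[0,\infty)$ be concave and nondecreasing with $\omega(0)=0$. For problem (2) with the data (5), the following statements are equivalent.*

1. *There is $\varepsilon>0$ such that every function $\varphi$ with $\|\varphi\|_\infty\le\varepsilon\omega(1)$ and $|\varphi(s)-\varphi(r)|\le\varepsilon\omega(|s-r|)$ for all $s,r$ is the third component of an optimal control for some closed convex set $Z\ni b$.*
2. *$\omega(h)=O(\sqrt h)$ as $h\to0$.*

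*Proof.* If statement 2 holds and $\varepsilon$ is small, all these functions lie in $\mathcal H$ and Theorem 3.3 applies.

Conversely, for $h\le\frac12$ take $\varphi(t)=\varepsilon\pi^{-1}\omega(h)\cos(\pi t/h)$. By concavity and monotonicity of $\omega$,

$$|\varphi(s)-\varphi(r)|\le\varepsilon\omega(h)\min\{1,|s-r|/h\}\le\varepsilon\omega(|s-r|),$$

so $\varphi$ is admissible in statement 1. We have $\varphi(t+h)-\varphi(t)=-2\varphi(t)$ and $\int_0^{1-h}\cos^2(\pi t/h)\,dt\ge\frac18$. Thus (20) gives $\varepsilon^2\omega(h)^2\le2\pi^2Ch$. □

## 5. Lower bounds for the discretized problems.

We now apply the construction to one particular function.

**Example 1.** Take the data (5) and

$$\varphi:=\frac W{36},\qquad W(t):=\sum_{j=0}^\infty2^{-j}\cos(2\pi4^jt).$$

By Lemma A.1, $\varphi\in\mathcal H$. For both $Z_\varphi$ and $Z'_\varphi$, the unique optimal control $\bar u$ is therefore nowhere differentiable and has unbounded variation on every interval. The same is true of the derivative $f+\bar u$ of the optimal state $y$. So the Lipschitz continuity of the states in [1, Theorem 2.6] cannot be improved to bounded variation of their derivatives. Likewise, no normal maximum principle with an adjoint of bounded variation holds for all convex bodies with $C^1$ boundary.

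For integers $q\ge2$ and $k\ge1$, let $\mathcal P_{q,k}$ be the set of controls which are polynomials of degree less than $q$ on each interval of some mesh with at most $k$ intervals. The mesh is arbitrary and may depend on the control. All controls of (3) belong to $\mathcal P_{2,k}$. Put

$$c_q:=\frac1{864\,(q+1)^{3/2}}.$$

**Theorem 5.1.** *Consider the data and the function $\varphi$ of Example 1, and let $u\in\mathcal P_{q,k}$.*

1. *For $Z=Z_\varphi$ and for $Z=Z'_\varphi$, the optimal control satisfies*
$$\|u-\bar u\|_1\ge c_q\,k^{-1/2}.$$
*Moreover, if $\bar u^k$ are optimal controls of (3) on meshes with $\max_jh_j\to0$, then the variation of $\bar u^k$ on each fixed nondegenerate interval tends to infinity.*

2. *For $Z=Z_\varphi$ we have*
$$J(u)-J(\bar u)\ge(c_q/5)^4\,k^{-2}.$$

3. *Let $Z=Z_\varphi$ and replace $L_1$ by the convex running cost $\frac12|z|^2+|z-\bar z(t)|$. Then $\bar u$ remains the unique optimal control, and the new objective $\tilde J$ satisfies*
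$$\tilde J(u)-\tilde J(\bar u)\ge(c_q/5)^3\,k^{-3/2}.$$

*Proof.* Let $I_j$ be the intervals of the mesh of $u$. Apply Lemma A.1 to the third component on each of them. Convexity of $x\mapsto x^{3/2}$ gives

$$\|u-\bar u\|_1\ge c_q\sum_j|I_j|^{3/2}\ge c_qk^{-1/2}.$$

Suppose that the variations of $\bar u^k$ on some interval were bounded along a subsequence. By Remark 1 and uniqueness, a further subsequence converges weakly to $\bar u$. The variation is weakly lower semicontinuous, so $\bar u$ would have bounded variation on the interior of that interval. This contradicts Lemma A.1, and statement 1 is proved.

Let $\Delta=J(u)-J(\bar u)$. If $\Delta>1$, statement 2 is trivial. Otherwise (15) gives $c_qk^{-1/2}\le\|u-\bar u\|_2\le5\Delta^{1/4}$.

Finally,

$$\tilde\Delta:=\tilde J(u)-\tilde J(\bar u)=\Delta+\|z-\bar z\|_1$$

for every control $u$, so $\bar u$ is the unique minimizer of $\tilde J$. If $\tilde\Delta\le1$, then (15) gives $c_qk^{-1/2}\le5\tilde\Delta^{1/3}$. If $\tilde\Delta>1$, there is nothing to prove. □

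**Remark 3.** By [1, Theorem 4.6], every limiting subgradient of the state part of the objective in (3) has the form $(h_jp_{j+1})_j$, where $(p_j)$ solves the discrete adjoint system of [1]. At a minimizer, Fermat's rule therefore gives an adjoint sequence with $p_{j+1}=-\bar u^k_j$. By statement 1, these sequences satisfy $\sum_j|p_{j+1}-p_j|\to\infty$. This happens although the costs are smooth and the full rank condition of [1] holds.

For comparison we include the polyhedral case. It is a short consequence of the following known result, see [9] and [13]. If $Z$ is a polyhedron, there is a constant $K_Z$ such that any two solutions $(y,z)$, $(\tilde y,\tilde z)$ of the inclusion in (1) with the same initial values satisfy

$$\|z-\tilde z\|_\infty\le K_Z\|y-\tilde y\|_\infty.\tag{25}$$

**Lemma 5.2.** *Assume $(H1)$, $(A1)$ and $(A2)$, and let $Z$ be a polyhedron. Then every optimal control $u$ of (2) has bounded variation. Moreover, there are step controls $u^k$ with at most $k$ steps such that $\|u^k-u\|_\infty=O(k^{-1})$ and $J(u^k)-J(u)=O(k^{-2})$.*

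*Proof.* Let $\zeta$ be smooth with compact support in $(0,1)$. By (25), the inequality $J(u+\varepsilon\dot\zeta)\ge J(u)$ implies, for small $|\varepsilon|$,

$$\varepsilon\int_0^1\langle u,\dot\zeta\rangle\,dt+\tfrac12\varepsilon^2\|\dot\zeta\|_2^2+C|\varepsilon|\,\|\zeta\|_\infty\ge0.$$

Letting $\varepsilon\to0$ from both sides gives $|\int_0^1\langle u,\dot\zeta\rangle dt|\le C\|\zeta\|_\infty$. So $u$ has bounded variation, and we take it right continuous.

Put $\ell(t)=t+\operatorname{Var}(u;[0,t])$, $M=\ell(1)$ and $t_j=\min\{t\mid\ell(t)\ge jM/k\}$. Each nonempty interval $[t_j,t_{j+1})$ has length at most $M/k$, and the oscillation of $u$ on it is at most $M/k$. Let $u^k$ consist of the averages of $u$ on these intervals. Then

$$\|u^k-u\|_\infty\le\frac Mk,\qquad \|u^k\|_2\le\|u\|_2,\qquad \max_t\Big|\int_0^t(u^k-u)\,ds\Big|\le\frac{M^2}{k^2}.$$

The estimate of the cost follows from (25). □

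**Remark 4.** Theorems 4.1 and 5.1 determine the worst order with which step functions can approximate optimal controls of (2) in $L^2$. It equals $1/2$, and it is attained on equidistant meshes. Several points are not settled here.

1. We do not claim that the minimizers of (3) attain this order, only that they cannot exceed it in Example 1.
2. Statements 2 and 3 of Theorem 5.1 concern the cost of a control applied to the exact dynamics, not the optimal value of (3). We do not know whether $3/2$ is the worst possible order of this excess cost.
3. The proof of Theorem 4.1 uses the particular form of (1) and of the control cost. It does not cover the general matrices and control constraints of [1].
4. We do not know whether the dimension four in Section 3 can be lowered.

## Appendix A. Auxiliary lemma.

The Hölder continuity and nondifferentiability of $W$ are classical [11]. We need a local quantitative version, and we give a proof for completeness.

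**Lemma A.1.** *The function $W$ from Example 1 satisfies $|W|\le2$ and $|W(s)-W(r)|\le17|s-r|^{1/2}$ on $[0,1]$. For every integer $q\ge2$, every interval $I\subset[0,1]$ and every polynomial $P$ of degree less than $q$,*

$$\int_I|W-P|\,dt\ge\frac{|I|^{3/2}}{24\,(q+1)^{3/2}}.\tag{26}$$

*Consequently, $W$ is nowhere differentiable, and on no nondegenerate interval does it agree a.e. with a function of bounded variation.*

*Proof.* The bound $|W|\le2$ is clear. For $\delta=|s-r|>0$ choose $N\ge0$ with $4^{-N-1}<\delta\le4^{-N}$. Then

$$|W(s)-W(r)|\le2\pi\delta\sum_{j\le N}2^j+2\sum_{j>N}2^{-j}\le(4\pi+4)\,\delta^{1/2}\le17\,\delta^{1/2}.$$

To prove (26), let $|I|>0$ and let $N\ge0$ be the smallest integer such that $\tau:=\frac124^{-N}$ satisfies $(q+1)\tau\le|I|$. Since $q\ge2$, we have $N\ge1$, and hence $\tau>|I|/(4(q+1))$.

Let $\nabla_\tau^q$ be the forward difference of order $q$ with step $\tau$. It annihilates $P$. It also annihilates all terms of $W$ with $j>N$, because they are $\tau$–periodic. The term with $j=N$ is multiplied by $(-2)^q$. The image of the term with $j=N-i$, $i\ge1$, is bounded by

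$$2^{i-N}\,2^q\sin^q\!\big(\tfrac\pi24^{-i}\big)\le2^{q-N}\,\tfrac{\pi^2}4\,8^{-i}.$$

The mean of $|\cos(2\pi4^Nt)|$ over any interval of length $\tau$ is $2/\pi$. If $t_0$ is the left endpoint of $I$, we therefore get

$$2^q\int_I|W-P|\,dt\ge\int_{t_0}^{t_0+\tau}|\nabla_\tau^qW|\,dt\ge2^{q-N}\tau\Big(\frac2\pi-\frac{\pi^2}{28}\Big)\ge\frac{2^{q-N}\tau}4.$$

Since $2^{-N}=\sqrt{2\tau}$, the integral in (26) is at least $\tau^{3/2}/3$. This proves (26).

If $W$ were differentiable at some point, its tangent would make the left–hand side of (26) of order $o(|I|^2)$ on intervals shrinking to that point, a contradiction. If $W$ agreed a.e. with a function of bounded variation on an interval, then step functions with $k$ equal steps would approximate it there with an $L^1$ error $O(k^{-1})$. But (26) bounds this error from below by a positive multiple of $k^{-1/2}$. □
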